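# Sequence space models for inverse problems with non-compact operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

An inverse problem in Gaussian white noise with a compact operator is equivalent to a sequence space model. We ask how much of this survives without compactness. Every bounded injective operator gives a problem within arbitrarily small Le Cam distance of a sequence space model, uniformly over the whole Hilbert space and over the noise level. For a compact family of commuting operators, with positive symbols depending continuously on the index, we prove a zero–one law. The infimum of the worst-case distance over common orthonormal bases is 0 or 1, and a capacity condition decides which. As an example, we study convolution on $\mathbb R^d$ by all densities with a bounded moment of order $\alpha$ and a Fourier transform bounded below in modulus by a fixed positive function. A common basis exists if and only if $d=1$ and $\alpha\ge 1/2$, or $d=2$ and $\alpha\ge1$. In the remaining cases no fixed Riesz basis works either.

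*MSC:* 62B15; 62G20; 47A55

*Keywords:* Inverse problems; Le Cam distance; Deconvolution; Weyl–von Neumann theorem

## 1. Introduction

In a statistical inverse problem, an unknown element $f$ of a Hilbert space has to be recovered from
$$Y=Af+\varepsilon\xi ,$$
where $A$ is a known linear operator, $\xi$ is a Gaussian white noise and $\varepsilon>0$. When $A$ is compact, the Singular Value Decomposition turns $Y$ into independent noisy observations of the coefficients of $f$ in an orthonormal basis. Much of the theory starts from this sequence space model (see Cavalier et al., 2002). For periodic convolution more is true: the Fourier basis serves for all kernels at once, so that the coefficients to be estimated do not depend on the kernel.

Cavalier (2006) proposed to remove compactness by means of the Spectral Theorem, with the Fourier transform taking the place of the Fourier basis for convolution on $\mathbb R$. Mathé et al. (2019) continue this approach, with a noise of unit variance at each point of the spectral space. However, a continuous spectrum does not provide a sequence of coordinates. Nor can sums simply be replaced by integrals: on a space without atoms a non-zero multiplication operator is never Hilbert–Schmidt, so filtered white noise is not square integrable.

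This leaves two questions. Is a non-compact problem close to a true sequence space model? And does $L^2(\mathbb R^d)$ have a basis which does for convolution on $\mathbb R^d$ what the Fourier basis does on the torus? We measure closeness by the Le Cam distance, and the basis is not allowed to depend on $\varepsilon$.

The answer to the first question is yes, for every bounded injective operator. The answer to the second depends on the dimension. For kernels with a bounded first moment and a common lower bound on their Fourier transforms, it is yes on the line and in the plane. It is no for $d\ge3$, where four kernels already give the maximal distance. Both answers follow from a zero–one law, with a necessary and sufficient condition, for compact commuting families with positive symbols (Theorem 1).

Finite-dimensional linear normal experiments were compared by Hansen and Torgersen (1974), and their deficiencies were computed by Swensen (1980). Our Lemmas 1 and 2 are dimension-free estimates of this kind, in the spirit of the Feldman–Hájek theorem. For particular operators, Donoho (1995) obtains nearly independent wavelet coordinates, and Schmidt-Hieber (2014) represents fractional noise on an interval in a Riesz basis depending on the Hurst index. We know of no earlier study of the Le Cam distance from a general non-compact problem to the sequence space models.

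The two lemmas lead to diagonalization modulo Hilbert–Schmidt operators. This is always possible for one self-adjoint operator (von Neumann, 1935) and for two commuting ones, but not for three (Voiculescu, 1979; see also Voiculescu, 2018). For finite commuting tuples, Xia (2000a) gives a criterion in terms of the spectral measure. For infinite families of Lipschitz or uniformly continuous multipliers, sufficient conditions appear in Xia (1997, 2000b) and Kuroda (2010), and Voiculescu (2021) suggests studying such families from the point of view of capacity. We claim no novelty for the operator theory of finite families. What we add on this side is a necessary and sufficient condition for an arbitrary compact family, with a bound uniform over the family. It is this condition that gives the exact moment threshold for convolution.

Section 2 describes the model and estimates the Le Cam distance. Section 3 proves the zero–one law. Section 4 treats convolution on $\mathbb R^d$ and gives an explicit basis on the line.

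## 2. Model

All Hilbert spaces are real and separable, and $H$ has infinite dimension. Let $A:H\to G$ be bounded and injective, and write $|A|=(A^*A)^{1/2}$. We observe
$$Y=Af+\varepsilon\xi,\qquad f\in\Theta\subseteq H. \tag{1}$$
This means that $(\langle Y,h\rangle)_{h\in G}$ is Gaussian with mean $\langle Af,h\rangle$ and covariance $\varepsilon^2\langle h,h'\rangle$. We identify $Y$ with its coordinates in an orthonormal basis of $G$. By the polar decomposition, the experiment depends only on $A^*A$, up to equivalence.

A *sequence space model* in an orthonormal basis $e=(e_k)$ of $H$ is
$$y_k=\beta_k\langle f,e_k\rangle+\varepsilon\xi_k,\qquad k\ge1, \tag{2}$$
with bounded weights $\beta_k>0$ and independent standard normal $\xi_k$. It is model (1) for the operator $Be_k=\beta_ke_k$, which we call *diagonal in $e$*.

Let $\Delta_\varepsilon(A,B;\Theta)$ be the Le Cam distance between the models (1) for $A$ and for $B$ (Le Cam, 1986). It is the infimum of the $\delta$ such that a Markov kernel, not depending on $f$, maps each observation to within $\delta$ of the law of the other, for all $f\in\Theta$. Total variation is normalized so that $0\le\Delta_\varepsilon\le1$.

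We call $\Theta$ *admissible* if it is convex and symmetric about 0, with dense linear span. Examples are $H$ itself and Sobolev balls of any smoothness. We denote the Hilbert–Schmidt norm by $\|\cdot\|_{HS}$, and put
$$\operatorname{off}_e(T)=\Big(\sum_{k\ne l}\langle Te_k,e_l\rangle^2\Big)^{1/2}.$$

**Lemma 1.** *Let $A$ and $B$ be bounded injective operators defined on $H$, let $\Theta$ be admissible and let $0<c\le1$. Suppose that $\liminf_{\varepsilon\to0}\Delta_\varepsilon(A,B;\Theta)\le1-c$. Then*
$$B^*B=|A|(I+K)|A|,$$
*where $K$ is self-adjoint, $\|K\|_{HS}\le q$ and $q^{-1}I\le I+K\le qI$, with $q=4c^{-8}$.*

**Proof.** Let $V$ be a finite-dimensional subspace of the span of $\Theta$. Then $\Theta\cap V$ is a neighbourhood of 0 in $V$. Choose a basis $(v_i)$ of $V$ with
$$\langle Av_i,Av_j\rangle=\delta_{ij},\qquad \langle Bv_i,Bv_j\rangle=\kappa_i\delta_{ij}.$$
Let $J=\{i:\kappa_i>1\}$, and suppose that it is not empty. For $t\in\mathbb R^J$ put $f_t=\varepsilon\sum_{i\in J}t_iv_i$. Let $P=\mathcal N(0,I)$ and $P'=\mathcal N(0,\operatorname{diag}(\kappa_i^{-1}))$ on $\mathbb R^J$. For this family of signals, the two models have sufficient statistics with laws $P$ and $P'$ shifted by $t$. The set $C$ where the density of $P'$ is at least that of $P$ is a centred ellipsoid.

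In the model for $B$, the sufficient statistic is an estimator with $\mathbf P(\hat t-t\in C)=P'(C)$. Hence, for any $\delta>\Delta_\varepsilon$, the model for $A$ has a randomized estimator with $\mathbf P(\hat t-t\in C)\ge P'(C)-\delta$ whenever $f_t\in\Theta$.

Give $t$ the prior $\mathcal N(0,\tau^2I)$. In the model for $A$ the posterior is Gaussian with covariance $\tau^2(1+\tau^2)^{-1}I$. By the inequality of Anderson (1955), the average success probability of any estimator is at most $\mathcal N(0,\tau^2(1+\tau^2)^{-1}I)(C)$. The prior probability of $\{f_t\in\Theta\}$ tends to 1 as $\varepsilon\to0$. Letting $\varepsilon\to0$ along a suitable sequence, and then $\tau\to\infty$, we get
$$P'(C)-P(C)\le1-c .$$
The left side is the total variation distance, which is at least one minus the Hellinger affinity. Thus
$$c\le\prod_{i\in J}\Big(\frac{4\kappa_i}{(1+\kappa_i)^2}\Big)^{1/4}.$$
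Exchanging $A$ and $B$ gives the same bound for the indices with $\kappa_i<1$. Therefore
$$\prod_i\Big(1+\frac{(\kappa_i-1)^2}{4\kappa_i}\Big)=\prod_i\frac{(1+\kappa_i)^2}{4\kappa_i}\le c^{-8}. \tag{3}$$
All factors are at least 1. So $q^{-1}\le\kappa_i\le q$ for each $i$, and $\sum_i(\kappa_i-1)^2\le4qc^{-8}=q^2$.

Since $V$ is arbitrary, $q^{-1}\|Af\|^2\le\|Bf\|^2\le q\|Af\|^2$ on $H$. The form $(|A|f,|A|h)\mapsto\langle Bf,Bh\rangle$, defined on the dense range of $|A|$, is thus given by an operator $I+K$ between $q^{-1}I$ and $qI$. The compression of $K$ to $|A|V$ has eigenvalues $\kappa_i-1$. The union of these subspaces is dense, so $\|K\|_{HS}\le q$. □

**Remark.** With $c=1$, (3) shows that the distance vanishes only if $A^*A=B^*B$. An exact reduction to (2) therefore requires a pure point spectrum.

For the upper bound we use the Spectral Theorem in the same form as Cavalier (2006). After rescaling so that $\|A\|\le1$, we have
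$$A^*A=U^{-1}M_{b^2}U,\qquad 0<b\le1, \tag{4}$$
where $U:H\to L^2(S,\mu)$ is unitary, $\mu$ is $\sigma$-finite and $M_g$ denotes multiplication by $g$. Put $\sigma=1/b$.

**Lemma 2.** *Let $(S_j)$ be a countable measurable partition of $S$, with $\sigma$ bounded on each $S_j$. Let $(u_k)$ be an orthonormal basis of $L^2(\mu)$ in which each element is supported in one $S_j$. Define $e_k=U^{-1}u_k$, $\sigma_k=\|\sigma u_k\|$, $Be_k=\sigma_k^{-1}e_k$ and*
$$\omega^2=\sum_{k\ne l}\frac{\langle\sigma^2u_k,u_l\rangle^2}{\sigma_k^2\sigma_l^2}.$$
*Then $\Delta_\varepsilon(A,B;H)\le2\omega$ for all $\varepsilon>0$.*

**Proof.** We may assume $\omega\le1/2$. Put $w_k=AU^{-1}(\sigma^2u_k)$ and $X_k=\langle Y,w_k\rangle$. By (4),
$$\mathbf EX_k=\langle f,e_k\rangle,\qquad \operatorname{Cov}(X_k,X_l)=\varepsilon^2\langle\sigma^2u_k,u_l\rangle. \tag{5}$$

Write $A=W|A|$ with $W$ an isometry, so that $w_k=WU^{-1}(\sigma u_k)$. The functions $\sigma u_k$ span a dense subspace of each $L^2(S_j)$. Hence the $w_k$ span a dense subspace of the closure of the range of $A$. By Gram–Schmidt, $X=(X_k)$ determines the coordinates of $Y$ in this closure. The remaining coordinates are independent pure noise. Thus observing $X$ is equivalent to observing $Y$.

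The model for $B$ is equivalent to observing independent variables $X'_k$ with the same means and variances as the $X_k$. Let $1+x_1,\dots,1+x_n$ be the eigenvalues of the correlation matrix of $(X_1,\dots,X_n)$. Then $\sum x_i^2\le\omega^2\le1/4$. The Kullback–Leibler divergence of the first $n$ coordinates of $X$ from those of $X'$ is
$$\tfrac12\sum_i\big(x_i-\log(1+x_i)\big)\le\tfrac12\omega^2 .$$
By Pinsker's inequality their total variation distance is at most $\omega/2$, for all $n$, $f$ and $\varepsilon$. Cylinder sets generate the product $\sigma$-field, so the same bound holds for $X$ and $X'$. □

## 3. Commuting operators

Let $\Gamma$ be a compact metric space, possibly finite. A *regular family* $(g_\gamma)_{\gamma\in\Gamma}$ is a uniformly bounded family of real measurable functions on $S$ such that $\gamma\mapsto g_\gamma(s)$ is continuous for every $s$. For a probability measure $\nu$ on $\Gamma$ define
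$$\rho_\nu^2(s,t)=\int_\Gamma\big(g_\gamma(s)-g_\gamma(t)\big)^2\,d\nu(\gamma).$$
We say that the family has *capacity zero* if
$$\int_E\int_E\frac{d\mu(s)\,d\mu(t)}{\rho_\nu^2(s,t)}=\infty\quad\text{for every }\nu\text{ and every }E\text{ with }0<\mu(E)<\infty, \tag{6}$$
with the convention $1/0=\infty$.

Two elementary facts will be used. Given a countable measurable cover of $S$, (6) holds on $S$ if and only if it holds on each set of the cover. Also, (6) is unchanged when all the $g_\gamma$ are composed with one map that is bi-Lipschitz on the set of their values.

Write $M_\gamma=M_{g_\gamma}$. If $Z$ is a Hilbert–Schmidt operator on $L^2(\mu)$ with kernel $Z(s,t)$, then
$$\int_\Gamma\|[M_\gamma,Z]\|_{HS}^2\,d\nu(\gamma)=\iint\rho_\nu^2(s,t)Z^2(s,t)\,d\mu(s)\,d\mu(t). \tag{7}$$

**Lemma 3.** *If a regular family does not have capacity zero, then $\sup_\gamma\operatorname{off}_u(M_\gamma)=\infty$ for every orthonormal basis $u$ of $L^2(\mu)$.*

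**Proof.** Suppose that the supremum is finite. Let $P_n$ be the projection on $u_1,\dots,u_n$. The quantity
$$\|[M_\gamma,P_n]\|_{HS}^2=2\sum_{k\le n<l}\langle M_\gamma u_k,u_l\rangle^2$$
is uniformly bounded and tends to 0 for each $\gamma$. Take $\nu$ and $E$ for which the integral in (6) has a finite value $I_0$. By the Cauchy–Schwarz inequality, (7) and dominated convergence,
$$\|P_n1_E\|^2=\int_E\int_EP_n(s,t)\,d\mu\,d\mu\le I_0^{1/2}\Big(\int_\Gamma\|[M_\gamma,P_n]\|_{HS}^2\,d\nu\Big)^{1/2}\to0 .$$
But the left side tends to $\mu(E)>0$. □

The converse takes two lemmas. The first produces a quasicentral approximation in the sense of Voiculescu (1979), uniformly over the family. A duality argument for finite tuples appears in Voiculescu (1990).

**Lemma 4.** *Let a regular family have capacity zero. For $h_1,\dots,h_n\in L^2(\mu)$ and $\eta>0$, there is a self-adjoint Hilbert–Schmidt operator $Z$ such that*
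$$\max_i\|Zh_i-h_i\|\le\eta,\qquad \sup_\gamma\|[M_\gamma,Z]\|_{HS}\le\eta .$$

**Proof.** For a symmetric square integrable kernel $Z$, put
$$\Phi(Z,\nu)=\sum_i\|Zh_i-h_i\|^2+\int_\Gamma\|[M_\gamma,Z]\|_{HS}^2\,d\nu(\gamma).$$
This is convex and continuous in $Z$, and affine in $\nu$. It is weakly continuous in $\nu$, because the integrand is continuous in $\gamma$ by dominated convergence. The probability measures on $\Gamma$ form a compact convex set. The minimax theorem of Sion (1958) therefore gives $\inf_Z\sup_\nu\Phi=\sup_\nu\inf_Z\Phi$. It remains to show that $\inf_Z\Phi(Z,\nu)=0$ for each fixed $\nu$.

By (7), this infimum is the squared distance from $(h_1,\dots,h_n,0)$ to the linear space of all vectors $(Zh_1,\dots,Zh_n,\rho_\nu Z)$, whose last component lies in the space of symmetric kernels. Let $(v_1,\dots,v_n,\zeta)$ be orthogonal to this linear space. We must show that $\sum_i\langle h_i,v_i\rangle=0$. Orthogonality means that
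$$k(s,t):=\tfrac12\sum_i\big(h_i(s)v_i(t)+v_i(s)h_i(t)\big)=-\rho_\nu(s,t)\zeta(s,t)\quad\text{a.e.}$$

Suppose that $\sum_ih_iv_i$ is non-zero on a set of positive measure. Then the essential range of $(h_1,\dots,h_n,v_1,\dots,v_n)$ contains a point $(x,y)\in\mathbb R^n\times\mathbb R^n$ with $x\cdot y\ne0$. Inside the inverse image of a small ball around this point, choose $E$ with $0<\mu(E)<\infty$. On $E\times E$ we have $|k|\ge c$ for some $c>0$. Hence $\rho_\nu^{-2}\le c^{-2}\zeta^2$ a.e. on $E\times E$, which contradicts (6). Thus $\sum_ih_iv_i=0$ a.e. □

The next proof follows the dilation and absorption scheme of Voiculescu (1979), and its last step is Pełczyński's decomposition method. We give all details, since we need uniformity over an infinite family.

**Lemma 5.** *If a regular family has capacity zero, then for every $\eta>0$ there is an orthonormal basis $u$ of $L^2(\mu)$ with $\sup_\gamma\operatorname{off}_u(M_\gamma)\le\eta$.*

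**Proof.** The $M_\gamma$ are already diagonal on the atomic part of $\mu$. So we assume that $\mu$ is non-zero and has no atoms.

Consider families $T=(T_\gamma)$ and $T'=(T'_\gamma)$ of self-adjoint operators. The *defect* of an isometry $W$ from the space of $T$ into that of $T'$ is $\sup_\gamma\|WT_\gamma-T'_\gamma W\|_{HS}$. Write $T\prec T'$ if there are isometries with arbitrarily small defect. Write $T\sim_\eta T'$ if there is a unitary with defect at most $\eta$, and $T\cong T'$ when $\eta=0$.

The map $\mathbf g:s\mapsto(g_\gamma(s))_\gamma$ is measurable with values in the separable space $C(\Gamma)$. Let $(\phi_i)_{i\ge1}$ be a dense sequence in its essential range, with every term repeated infinitely often. Let $D_\gamma=\operatorname{diag}(\phi_i(\gamma))$ on $\ell^2$. Then $D\cong D\oplus D\cong D\oplus D\oplus\cdots$.

*Step 1: $D\prec M$.* Since $\mu$ has no atoms, we can choose sets $E'_i$ of finite positive measure such that $\|\mathbf g-\phi_i\|_\infty\le\eta2^{-i}$ on $E_i'$ and $\mu(E'_{i+1})\le\mu(E'_i)/3$. The sets $E_i=E'_i\setminus\bigcup_{l>i}E'_l$ are disjoint and have positive measure. The isometry sending the $i$th unit vector to $1_{E_i}/\mu(E_i)^{1/2}$ has defect at most $\eta$.

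*Step 2: $M\prec D$.* Let $(h_j)$ be dense in $L^2(\mu)$ and let $R_0=I$. Given $R_{n-1}$, Lemma 4, after multiplication by $\pi/2$, provides a self-adjoint Hilbert–Schmidt operator $Z_n$ with
$$\|(Z_n-\tfrac\pi2I)R_{n-1}h_j\|\le\frac1n\quad(j\le n),\qquad \sup_\gamma\|[M_\gamma,Z_n]\|_{HS}\le\eta2^{-n}.$$
Define
$$F_n=(\sin Z_n)R_{n-1},\qquad R_n=(\cos Z_n)R_{n-1}.$$
Then $W_nh=(F_1h,\dots,F_nh,R_nh)$ is an isometry. Since $|\cos x|\le|x-\pi/2|$, we have $\|R_nh_j\|\le1/n$ for $j\le n$. The $R_n$ are contractions, so they tend strongly to 0. Hence $Wh=(F_nh)_{n\ge1}$ is an isometry too.

Compute in an eigenbasis of $Z_n$, and use $(\sin x-\sin y)^2+(\cos x-\cos y)^2\le(x-y)^2$. This gives
$$\|[M_\gamma,\sin Z_n]\|_{HS}^2+\|[M_\gamma,\cos Z_n]\|_{HS}^2\le\|[M_\gamma,Z_n]\|_{HS}^2 .$$
Now $W_n$ is obtained from $W_{n-1}$ by applying the isometry $(\sin Z_n,\cos Z_n)$ to the last component, and defects are subadditive under composition of isometries. So $W_n$, as a map from $M$ to $n+1$ copies of $M$, has defect at most $\eta$. Consequently
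$$\sum_n\|[M_\gamma,F_n]\|_{HS}^2\le\eta^2\quad\text{for all }\gamma. \tag{8}$$

Each $F_n$ is Hilbert–Schmidt. Choose a measurable $\mathbf g_n$ with values among the $\phi_i$ such that
$$\|\mathbf g_n(s)-\mathbf g(s)\|_\infty\le\frac{\eta2^{-n}}{1+\|F_n\|_{HS}}\quad\text{a.e.}$$
Let $M^{(n)}$ be the corresponding family of multiplication operators. By (8), $W$ has defect at most $2\eta$ from $M$ to $\bigoplus_nM^{(n)}$. This last family is diagonal, with entries among the $\phi_i$. It is therefore unitarily equivalent to a direct summand of $D$.

*Step 3.* Let $W$ be an isometry from $T$ to $T'$ with defect at most $\eta$, and let $T''$ be the compression of $T'$ to the orthogonal complement of the range of $W$. The operators $W^*T'_\gamma W-T_\gamma$ and $(I-WW^*)T'_\gamma W$ are the two orthogonal components of $T'_\gamma W-WT_\gamma$. Since $T'_\gamma$ is self-adjoint, it follows that $T'\sim_{\sqrt2\eta}T\oplus T''$.

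By Steps 1 and 2, there are thus families $T^{(0)},T^{(1)},\dots$ such that
$$M\sim_\eta D\oplus T^{(0)},\qquad D\sim_{\eta2^{-n}}M\oplus T^{(n)}\quad(n\ge1).$$
Put $N=\bigoplus_{n\ge1}(M\oplus T^{(n)})$. Then $D\sim_\eta N$ and $N\oplus M\cong N$. Therefore
$$M\sim_\eta D\oplus T^{(0)}\cong D\oplus D\oplus T^{(0)}\sim_\eta D\oplus M\sim_\eta N\oplus M\cong N\sim_\eta D .$$
So $M\sim_{4\eta}D$. The image of the unit vectors of $\ell^2$ under the resulting unitary is a basis $u$ with $\sup_\gamma\operatorname{off}_u(M_\gamma)\le4\eta$. □

We now return to inverse problems. Let the operators $A_\gamma$, $\gamma\in\Gamma$, satisfy
$$A_\gamma^*A_\gamma=U^{-1}M_{b_\gamma^2}U,\qquad (b_\gamma)\text{ regular},\qquad 0<b_\gamma(s)\le1\ \text{ for all }\gamma,s. \tag{9}$$
By the Spectral Theorem, (9) holds after rescaling for any finite family of bounded injective operators such that the $A_\gamma^*A_\gamma$ commute.

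**Theorem 1.** *Assume (9).*

(i) *Suppose that $(b_\gamma)$ has capacity zero. Then for every $\delta>0$ there are an orthonormal basis $e$ of $H$ and operators $B_\gamma$, diagonal in $e$, such that*
$$\sup_{\gamma\in\Gamma}\ \sup_{\varepsilon>0}\ \Delta_\varepsilon(A_\gamma,B_\gamma;H)\le\delta .$$

(ii) *Suppose that $(b_\gamma)$ does not have capacity zero. Then for every orthonormal basis $e$, all operators $B_\gamma$ diagonal in $e$ and every admissible $\Theta$,*
$$\sup_{\gamma\in\Gamma}\ \liminf_{\varepsilon\to0}\ \Delta_\varepsilon(A_\gamma,B_\gamma;\Theta)=1 .$$

**Proof.** (i) By compactness and continuity, $\min_\gamma b_\gamma$ is positive and measurable. Hence the sets
$$S_j=\Big\{s:\ \frac1{j+1}<\min_\gamma b_\gamma(s)\le\frac1j\Big\},\qquad j\ge1,$$
form a partition of $S$. On $S_j$ the family $(b_\gamma^{-2})$ is regular and has capacity zero. Lemma 5 gives a basis of $L^2(S_j)$ in which $\operatorname{off}(M_{b_\gamma^{-2}})\le\delta2^{-j-1}$ for all $\gamma$. Apply Lemma 2 to the union of these bases. Since $\sigma_k\ge1$, we have $\omega\le\delta/2$ for every $\gamma$.

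(ii) Suppose that the supremum is $1-c<1$. By Lemma 1, $\|A_\gamma^*A_\gamma-B_\gamma^2\|_{HS}\le q$ for all $\gamma$. Hence $\operatorname{off}_u(M_{b_\gamma^2})\le q$ in the basis $u_k=Ue_k$. By Lemma 3, $(b_\gamma^2)$ has capacity zero. On each $S_j$ the square root is bi-Lipschitz on the values of this family. So $(b_\gamma)$ has capacity zero, which is a contradiction. □

**Corollary 1.** *Assume (9). The conclusion of Theorem 1(i) holds if $S$ is a countable union of measurable sets $S'$ with the following property. For every $0<h\le1$, the set $S'$ can be split into at most $Ch^{-2}$ measurable cells on which every $b_\gamma$ oscillates by at most $h$, where $C$ may depend on $S'$.*

*In particular, the conclusion holds for any single bounded injective operator, and for any two such operators with $A_1^*A_1$ and $A_2^*A_2$ commuting.*

**Proof.** Let $E\subseteq S'$ with $0<\mu(E)<\infty$. Two points in the same cell satisfy $\rho_\nu\le h$. By the Cauchy–Schwarz inequality,
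$$(\mu\otimes\mu)\{(s,t)\in E^2:\rho_\nu(s,t)\le h\}\ge C^{-1}h^2\mu(E)^2 .$$
Since $\rho^{-2}=\int_\rho^\infty2h^{-3}\,dh$, the integral in (6) is at least $2C^{-1}\mu(E)^2\int_0^1h^{-1}\,dh=\infty$. For two operators, take as cells the inverse images under $(b_1,b_2)$ of the squares of side $h$. □

**Remark.** In case (i), the risk of any procedure under a loss with values in $[0,1]$ can be matched within $\delta$ in the other model. For quadratic loss, put $\theta_k=\langle f,e_k\rangle$. By (5), the estimator $\sum_k\lambda_kX_ke_k$ has exactly the usual risk
$$\sum_k(1-\lambda_k)^2\theta_k^2+\varepsilon^2\sum_k\sigma_k^2\lambda_k^2 .$$
Moreover, the correlation matrix of $X$ is at most $(1+\omega)I$. Adding an independent Gaussian sequence to $X$ then produces exactly model (2) at the noise level $\varepsilon(1+\omega)^{1/2}$. The oracle inequalities of Cavalier et al. (2002) apply to these data, under their own assumptions on the weights.

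**Remark.** Part (ii) holds on every admissible set, so the obstruction is not removed by smoothness of $f$. It concerns equivalence at the same noise level, with a basis and weights that do not depend on $\varepsilon$. It makes no claim about weaker comparisons, such as equality of minimax rates.

## 4. Examples

**Example 1.** Let $H=L^2(\mathbb R^d)$ and $A_rf=r*f$, where $r$ is a probability density with characteristic function $\tilde r$. Let $U$ be the Hartley transform, that is, the sum of the real and imaginary parts of the unitary Fourier transform. It is unitary on the real space $L^2(\mathbb R^d)$, and it acts on even real multipliers as the Fourier transform does. Thus
$$A_r^*A_r=U^{-1}M_{|\tilde r|^2}U .$$

Fix $\alpha>0$, $0<c_0<1$ and a symmetric density $r_0$ with $\tilde r_0>0$, for instance a Gaussian one. Fix a finite $L>\int|x|^\alpha r_0(x)\,dx$. Consider the class of probability densities
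$$\mathcal K=\Big\{r:\ \int|x|^\alpha r(x)\,dx\le L,\quad |\tilde r|\ge c_0\tilde r_0\Big\}.$$

For the negative result we allow more general coordinates, such as biorthogonal wavelets. A sequence space model *in a Riesz basis* $(v_k)$ is (2) with $v_k$ in place of $e_k$. Its operator is $B=DT$, where $Tf=(\langle f,v_k\rangle)_k$ is an isomorphism from $H$ onto $\ell^2$ and $D=\operatorname{diag}(\beta_k)$.

**Theorem 2.** (i) *Let $d=1$ and $\alpha\ge1/2$, or $d=2$ and $\alpha\ge1$. Then for every $\delta>0$ there are an orthonormal basis $e$ of $L^2(\mathbb R^d)$ and operators $B_r$, diagonal in $e$, such that*
$$\sup_{r\in\mathcal K}\ \sup_{\varepsilon>0}\ \Delta_\varepsilon(A_r,B_r;H)\le\delta .$$

(ii) *For all other $(d,\alpha)$, every Riesz basis, all sequence space models $B_r$ in this basis and every admissible $\Theta$,*
$$\sup_{r\in\mathcal K}\ \liminf_{\varepsilon\to0}\ \Delta_\varepsilon(A_r,B_r;\Theta)=1 .$$
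*If $d\ge3$, this remains true with $\mathcal K$ replaced by a fixed set of four of its elements.*

**Proof.** (i) Put $a=d/2$, so that $a\le\min(\alpha,1)$. For $r\in\mathcal K$,
$$|\tilde r(s)-\tilde r(t)|\le\int\min(2,|x||s-t|)\,r(x)\,dx\le2(1+L)|s-t|^a .$$
Let $\Gamma$ be the set of all even functions $b$ which satisfy this Hölder bound and $c_0\tilde r_0\le b\le1$. It is compact and metrizable for locally uniform convergence, and it contains $|\tilde r|$ for all $r\in\mathcal K$. The operators $U^{-1}M_bU$, $b\in\Gamma$, satisfy (9). A unit cube splits into $O(h^{-d/a})=O(h^{-2})$ cells on which every $b\in\Gamma$ oscillates by at most $h$. Corollary 1 applies.

(ii) We first construct a subfamily of $\mathcal K$. Let $\Lambda\subset\mathbb Z^d$, and take weights $w_x>0$ with $\sum_{x\in\Lambda}w_x(1+|x|^\alpha)<\infty$. For $\gamma\in\{0,1\}^\Lambda$ and $p>0$ put
$$r_\gamma=r_0+p\sum_{x\in\Lambda}\gamma_xw_x\Big(\frac{r_0(\cdot-x)+r_0(\cdot+x)}2-r_0\Big).$$
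Then $\tilde r_\gamma=\tilde r_0m_\gamma$, where
$$m_\gamma(s)=1-p\sum_{x\in\Lambda}\gamma_xw_x\big(1-\cos(x\cdot s)\big).$$
For $p$ small enough, all the $r_\gamma$ belong to $\mathcal K$ and $1/2\le m_\gamma\le1$. The family $(m_\gamma)$ is regular. We now choose $\Lambda$, $w$ and a compact index set $\Gamma\ni0$ so that it does not have capacity zero. Let $E=[1,3/2]^d$, and let $\mathbf i_1,\dots,\mathbf i_d$ be the coordinate vectors. Below, $C$ denotes positive constants.

*Case $d\ge3$.* Take $\Lambda=\{\mathbf i_1,\mathbf i_2,\mathbf i_3\}$ and $w_x=1$. Let $\Gamma$ consist of the four $\gamma$ with at most one non-zero entry, and let $\nu$ be uniform. On $E\times E$,
$$\rho_\nu^2(s,t)=\frac{p^2}4\sum_{j\le3}(\cos s_j-\cos t_j)^2\ge C\sum_{j\le3}(s_j-t_j)^2 .$$
Since $|z|^{-2}$ is locally integrable on $\mathbb R^3$, the integral in (6) is finite.

*Case $d\le2$ and $\alpha<d/2$.* Choose $a$ with $\alpha<a<d/2$. Let $\Lambda$ consist of the points $2^n\mathbf i_j$ and $(2^n+1)\mathbf i_j$, for $n\ge1$ and $j\le d$, each with weight $2^{-na}$. Let $\Gamma=\{0,1\}^\Lambda$, and let the $\gamma_x$ be independent and uniform under $\nu$. Bounding the second moment below by the variance, we get
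$$\rho_\nu^2(s,t)\ge\frac{p^2}4\sum_{x\in\Lambda}w_x^2\big(\cos(x\cdot s)-\cos(x\cdot t)\big)^2 .$$
For distinct $s,t\in E$, choose $j$ maximizing $h=|s_j-t_j|$. Put $z=(s_j+t_j)/2$, and take $n\ge1$ with $1/2<2^nh\le1$. For $\ell\in\{2^n,2^n+1\}$,
$$|\cos\ell s_j-\cos\ell t_j|=2|\sin\ell z|\,\sin(\ell h/2)\ge2\sin(1/4)\,|\sin\ell z| .$$
Also $|\sin(2^nz)|+|\sin((2^n+1)z)|\ge\sin z\ge\sin1$, and $2^{-na}\ge h^a$. Hence $\rho_\nu(s,t)\ge C|s-t|^a$. Since $2a<d$, the integral in (6) is finite.

In both cases $(m_\gamma^2)$ does not have capacity zero either, because $1/2\le m_\gamma\le1$.

Write $A_\gamma=A_{r_\gamma}$. These operators are positive and commute, and $A_\gamma=N_\gamma A_0$ with $N_\gamma=U^{-1}M_{m_\gamma}U$. Suppose that there are $c>0$ and models $B_\gamma=D_\gamma T$ such that $\liminf_{\varepsilon\to0}\Delta_\varepsilon(A_\gamma,B_\gamma;\Theta)\le1-c$ for all $\gamma\in\Gamma$. By Lemma 1,
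$$B_\gamma^*B_\gamma=A_0N_\gamma(I+K_\gamma)N_\gamma A_0,\qquad\|K_\gamma\|_{HS}\le q. \tag{10}$$
Put $J=(I+K_0)^{1/2}$. Then $J$ is invertible and $J^{-1}-I$ is Hilbert–Schmidt. We have $\|B_0f\|=\|JA_0f\|$, and both $B_0$ and $JA_0$ have dense range. So $B_0=VJA_0$ for a unitary $V:H\to\ell^2$.

The diagonal operator $Q_\gamma=D_\gamma D_0^{-1}$ is bounded, since
$$\|B_\gamma f\|\le q^{1/2}\|A_0f\|\le q\|B_0f\| .$$
Insert $B_\gamma=Q_\gamma VJA_0$ in (10). As $A_0$ is injective with dense range, it can be cancelled on both sides, and we obtain
$$V^{-1}Q_\gamma^2V=J^{-1}N_\gamma(I+K_\gamma)N_\gamma J^{-1}.$$
The right side differs from $N_\gamma^2$ by an operator whose Hilbert–Schmidt norm is bounded uniformly in $\gamma$. The left side is diagonal in an orthonormal basis that does not depend on $\gamma$. This contradicts Lemma 3 for the family $(m_\gamma^2)$. □

**Remark.** The lower bound on $|\tilde r|$ cannot simply be dropped, even on the line. Take the uniform densities on $[-\lambda,\lambda]$ with $1\le\lambda\le2$. The zeros of their characteristic functions cover $\{|s|\ge\pi/2\}$. Suppose that each of these problems were at distance less than 1 from a model diagonal in $e$. Lemma 1 would give $|\langle f,e_k\rangle|\le C\|A_rf\|$, with $C$ depending on $k$ and $r$, and hence $Ue_k/\tilde r\in L^2$. Then $(Ue_k)(s)/(s-s_0)$ would be square integrable for every $|s_0|\ge\pi/2$. By Lebesgue's differentiation theorem, every $Ue_k$ would vanish a.e. on this set, which is impossible for a basis.

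**Example 2.** The proof of Lemma 5 does not give a formula for the basis. On the line, away from the critical exponent, a system of Haar type as in Kuroda (2010) is enough. Let $1/2<a\le1$, and consider all densities for which $b=|\tilde r|$ is positive and
$$|\log b(s)-\log b(t)|\le L|s-t|^a,\qquad s,t\in\mathbb R .$$
With $a=1$ this class includes all Laplace densities of scale at most $L$.

Choose $\ell>0$ with $L\ell^a\le1$. Split $\mathbb R$ into consecutive intervals $S_j$, $j\in\mathbb Z$, of lengths $\ell/(1+|j|)$. This is possible because the harmonic series diverges. Let $(u_k)$ be the union of the Haar bases of the $S_j$, and let $e_k=U^{-1}u_k$.

If $u_k$ is supported on an interval $I\subseteq S_j$, then
$$\sum_{l\ne k}\langle\sigma^2u_k,u_l\rangle^2\le\Big(\max_I\sigma^2-\min_I\sigma^2\Big)^2\le4L^2|I|^{2a}\max_{S_j}\sigma^4 .$$
Only the $u_l$ supported in $S_j$ contribute, and for these
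$$\sigma_k^2\sigma_l^2\ge\min_{S_j}\sigma^4\ge\exp(-4)\max_{S_j}\sigma^4 .$$
Summing over the Haar functions gives
$$\omega^2\le4\exp(4)\,L^2\Big(1+\sum_{n\ge0}2^{n(1-2a)}\Big)\sum_{j\in\mathbb Z}\frac{\ell^{2a}}{(1+|j|)^{2a}} .$$
Both series converge. By Lemma 2,
$$\Delta_\varepsilon(A_r,B_r;H)\le C(a)\,L\,\ell^a$$
for all these kernels and all $\varepsilon>0$, where $C(a)$ depends only on $a$. The basis depends only on $\ell$, and the weights of the sequence space model are $\beta_k=(\int u_k^2|\tilde r|^{-2})^{-1/2}$.
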